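# Design of a penalty function with polylogarithmic Newton complexity for state-constrained linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how many Newton steps an interior penalty method needs to solve a state-constrained optimal control problem in continuous time. The system is linear time-varying and the cost is quadratic and strongly convex. An output with a vector relative degree is confined to a moving polyhedron, each face of which has a fixed normal and involves outputs of a single, arbitrary order. We design a penalty, nonlocal in time, from a Riccati equation. Starting from a strictly feasible control, the resulting method stays strictly feasible and reaches accuracy $e$ in a number of Newton steps polynomial in $\log(1/e)$. The degree depends only on the number of faces. The contact sets are arbitrary, active faces may be linearly dependent, and strict complementarity is not required. Input bounds are allowed if all orders are at least two and the optimal input is unsaturated near the contact times.**

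## I. INTRODUCTION

This paper is concerned with the speed at which a *constrained* optimal control problem can be solved through *unconstrained* ones.

An interior penalty method adds to the cost a term that repels the trajectory from the constraints, and drives its weight $\epsilon$ to zero. Its appeal is that the sequence of arcs need not be guessed. That sequence can be infinite for a state constraint of order three [1]. Shooting methods, by contrast, are analyzed for a known finite sequence, under linear independence and complementarity conditions [2].

Building on Bonnans and Guilbaud [3], Malisani, Chaplais and Petit [4] designed penalties whose minimizers are strictly interior under state and input constraints. Convergence of the primal and dual variables has since been proved for nonlinear systems [5]. The conclusion of [4] points to a remaining difficulty: the algorithm slows down for small $\epsilon$. The natural measure of this effort is the number of Newton steps, each of which is a linear two-point boundary value problem.

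The finite-dimensional theory [6] bounds this number by $O(\sqrt{n_t}\log(1/\epsilon))$ on a grid of $n_t$ points. This is a power of the inverse accuracy once the grid is refined accordingly. In function space, Weiser [7] proved linear convergence for control constraints. For state constraints, Schiela [8] proved convergence of a path-following method, and Kruse and Ulbrich [9] obtained complexity estimates for a smoothed version of the problem. Azmi and De Marchi [10] count barrier updates and proximal-gradient steps. To our knowledge, the published work gives no polylogarithmic bound on the total number of Newton steps for exact state constraints with an arbitrary contact set.

We prove such a bound by changing the design of the penalty. We treat strongly convex linear-quadratic problems with any finite number of linear constraints on an output having a vector relative degree, each constraint involving outputs of one order. More constraints than inputs may be active at once, so the multipliers may be singular measures and need not be unique. Without input bounds, the only further hypothesis is strict feasibility. With input bounds, we need orders at least two, and saturation must be separated in time from contact with the state constraints.

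Several ingredients come from earlier work.

- The penalty is a regularized, infinite-dimensional form of the Lewis weight barrier of Lee and Sidford [11], which refines Vaidya's volumetric barrier [12]. Their iteration bounds grow with the dimension.
- Sup-norm analysis of Newton steps was recently used for $M$-matrix scaling [13]. It relies on a maximum principle, which is unavailable here.
- Our decay estimates use the exponential weights of Combes and Thomas [14]. Related estimates are classical for smoothing splines with regular designs, see [15].
- Comparison with a strictly feasible control, and the use of Lipschitz continuity to pass from integral to pointwise bounds, follow [4].

The main new step is a sup-norm bound on the inverse of the Newton operator. It holds although each constraint imposes its own irregular time scale.

Section II presents the penalty and two conditions under which one Newton step follows a change of $\epsilon$. Sections III and IV establish these conditions. Section V gives the main result and the algorithm, Section VI an example, and Section VII the conclusions. The longer proofs are in the Appendix.

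## II. PRESENTATION OF THE PROBLEM

### A. Constrained optimal control problem and notations

The Constrained Optimal Control Problem (COCP) is

$$\min_{u\in L^2}\ J(u)=\int_0^1\Big(\tfrac12u^TRu+\tfrac12x^TQx+\ell_u^Tu+\ell_x^Tx\Big)dt\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$ and

$$\dot x=Ax+Bu+w,\qquad x(0)=x_0,\qquad y=Cx,\tag{2}$$

$$s_j(t)\triangleq d_j(t)-a_j\cdot y(t)\ge0\quad(1\le j\le N),\qquad |u_i(t)|\le1\quad(i\in\mathcal B).\tag{3}$$

The vectors $a_j\ne0$ are constant and the other coefficients may depend on time. The set $\mathcal B$ of bounded inputs may be empty.

*Assumption 1 (data):* The functions $A,Q,w,\ell_x$ are bounded, and $B,R,\ell_u,d_j$ are Lipschitz. The matrix $Q$ is symmetric positive semidefinite and $R$ is diagonal positive definite. Let $C_{i,0}$ be the $i$th row of $C$, and $C_{i,l+1}=\dot C_{i,l}+C_{i,l}A$. There are *orders* $r_1,\dots,r_q\ge1$ such that:

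- $C_{i,l}$ is Lipschitz for $l\le r_i$, and $C_{i,l}B=0$ for $l\le r_i-2$;
- the matrix $b(t)$ with rows $C_{i,r_i-1}B$ has rank $q$ for every $t$;
- each $a_j$ involves only outputs of one order, called the order of constraint $j$.

No independence of the $a_j$ is assumed.

*Assumption 2 (accessibility):* A bounded control $u^\circ$ is given for which, with some $\beta>0$, $s_j\ge\beta$ for all $j$ and $|u_i^\circ|\le1-\beta$ for $i\in\mathcal B$.

The COCP then has a unique solution $u^*$, with slacks $s_j^*$ and cost $J^*$.

*Assumption 3 (input bounds):* Either $\mathcal B$ is empty, or all $r_i\ge2$ and there is $\delta>0$ such that $|u_i^*|\le1-\delta$ for $i\in\mathcal B$, almost everywhere on $\{\min_js_j^*<\delta\}$.

Let $X\nu$ and $S\nu$ be the state and output produced by a control $\nu$ when $x_0=0$ and $w=0$. Set $S_j=a_j^TS$. The adjoints of $X$ and $S_j$ map $L^1$ boundedly into $L^\infty$. The Hessian of $J$ is $H=R+X^*QX$. For a vector function, $\phi^{(r)}$ stands for $(\phi_i^{(r_i)})_i$, and likewise for $\phi^{(r-1)}$. If $\bar C$ has rows $C_{i,r_i}$, then

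$$(S\nu)^{(r)}=\bar CX\nu+b\nu.\tag{4}$$

When a single constraint is discussed, $r$ denotes its order.

We write $\lesssim$ for an inequality up to a constant, and $c$ for a small positive constant. Constants depend only on the dimensions, the orders, the $a_j$, $|x_0|$, and the bounds and margins in the assumptions in force.

### B. Presentation of the penalized problem

Fix an order $r$ and a bounded weight $W\ge0$. Equip $H^r(0,1)$ with the norm

$$\|\phi\|_W^2=\sum_{i<r}\phi^{(i)}(0)^2+\int_0^1\big((\phi^{(r)})^2+W\phi^2\big)dt.\tag{5}$$

Let $G_W$ be its reproducing kernel, and

$$g_W(t)=G_W(t,t)=\sup_{\phi\neq0}\phi(t)^2/\|\phi\|_W^2 .$$

Uniformly in $W$, the function $\sqrt{g_W}$ is bounded and $\frac12$-Hölder. Define the Fredholm log-determinant $D(W)=\log\det(\mathrm{Id}+G_0^{1/2}WG_0^{1/2})$. Differentiating the determinant and the inverse gives

$$\delta D=\int g_W\,\delta W,\qquad \delta g_W(t)=-\int G_W(t,t')^2\,\delta W(t')\,dt'.\tag{6}$$

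These quantities are computed by the classical linear-quadratic Gaussian formulas. Let $A_r$ be the matrix of a chain of $r$ integrators, with input vector $e_r$ and output vector $e_1$. Solve

$$\begin{aligned}-\dot\Pi&=A_r^T\Pi+\Pi A_r-\Pi e_re_r^T\Pi+We_1e_1^T,&\Pi(1)&=0,\\ \dot\Sigma&=(A_r-e_re_r^T\Pi)\Sigma+\Sigma(A_r-e_re_r^T\Pi)^T+e_re_r^T,&\Sigma(0)&=(\mathrm{Id}+\Pi(0))^{-1}.\end{aligned}\tag{7}$$

Then $g_W=\Sigma_{11}$ and $D(W)=\log\det(\mathrm{Id}+\Pi(0))+\int\Pi_{rr}$. Thus $g_W$ is the output variance of a noisy chain of integrators under optimal feedback.

For $\theta\ge0$, set $\epsilon=e^{-\theta}$ and $p=2+\theta$. Our penalty for a slack $s\ge0$ is

$$\Gamma_\epsilon(s)=\frac12\sup_{W\ge0}\Big[D(W)-\frac{p-1}{p}\int_0^1\big(Ws^2/\epsilon\big)^{p/(p-1)}dt\Big].\tag{8}$$

For the inputs, set $s_{0,i}=1-u_i^2$ if $i\in\mathcal B$ and $s_{0,i}=1$ otherwise, and let $\gamma(u)=-\sum_i\log s_{0,i}$. Operations with $s_0$ are componentwise. The Penalized Optimal Control Problem (POCP) is

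$$\min_u\ J(u)+\epsilon\int_0^1\gamma(u)\,dt+\epsilon\sum_{j=1}^N\Gamma_\epsilon(s_j).\tag{9}$$

Each $\Gamma_\epsilon$ is built with the order of its constraint, and the cost is $+\infty$ if (3) fails.

We keep the weights $W_j=e^{\omega_j}$ as unknowns. Let $z=(u,\omega)\in L^\infty\times C[0,1]^N$, with $u$ *strictly interior*, meaning that all slacks are bounded away from zero. Set

$$g_j=g_{W_j},\qquad \tau_j=W_jg_j,\qquad v_j=\epsilon g_j/s_j^2.\tag{10}$$

The optimality system is $F(z,\theta)=0$, where

$$F_0=\nabla J(u)+\epsilon\gamma'(u)+\epsilon\sum_jS_j^*(\tau_j/s_j),\qquad F_j=\log\tau_j-p\log v_j.\tag{11}$$

The first equation is that of a logarithmic penalty with weights $\tau_j$. The others adjust these weights to the trajectory.

To initialize, let $z^\circ=(u^\circ,0)$. For $\theta\in[-1,0]$, set $\epsilon=1$, $p=2$ and

$$F(z,\theta)=F(z,0)+\theta F(z^\circ,0).$$

A zero of $F(\cdot,\theta)$ is called a *central point* for $\theta$. In particular, $z^\circ$ is central for $\theta=-1$.

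### C. Two conditions for a Newton step

At a central point, variations are measured by

$$\|\delta z\|_z=\max_j\max\big\{\|\delta u/s_0\|_\infty,\ \epsilon^{-1/4}\|\delta u\|_2,\ \|S_j\delta u/s_j\|_\infty,\ \|\delta\omega_j\|_\infty\big\}.$$

Residuals are measured by the norm $\|\cdot\|^z$, defined as the infimum of $\max_j\{\|f_0\|_\infty,\|f_j\|_\infty,\|\hat f_j\|_\infty\}$ over their representations in the form

$$\Big(\epsilon f_0/s_0+\epsilon\sum_jS_j^*(\tau_jf_j/s_j),\ \hat f_1,\dots,\hat f_N\Big).\tag{12}$$

*Theorem 1:* Under Assumptions 1 and 2, let $z$ be central for $\theta$ and suppose that:

**(C1)** $|\log v_j|\lesssim p$ for all $j$.

**(C2)** $\partial_zF(z,\theta)$ has an inverse of norm at most $\Lambda$ from $\|\cdot\|^z$ to $\|\cdot\|_z$, where $\Lambda\ge1$.

Let $\rho=c/(p\Lambda)$ and $\theta\le\theta'\le\theta+\rho^2$. Then there is a central point $z'$ for $\theta'$ with $\|z'-z\|_z\le\rho$. Moreover, one Newton step for $F(\cdot,\theta')$, from any point within $\rho$ of $z$, gives a point $z^+$ with $\|z^+-z'\|_{z'}\le\rho/2$.

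*Proof:* Let $\delta z$ be complex with $\|\delta z\|_z\le1/8$. Passing from $z$ to $z+\delta z$ multiplies $s_0$, $s_j$ and $W_j$ by factors within $1/2$ of $1$. The same holds for $g_j$, by a Neumann series, since the form (5) is perturbed by an operator of norm at most $e^{1/8}-1$. Hence $F$ is holomorphic on this ball, and

$$\|F(z+\delta z,\theta)-(H\delta u,0)\|^z\lesssim p,$$

$$\|F(z+\delta z,\theta')-F(z+\delta z,\theta)\|^z\lesssim p\,(\theta'-\theta).$$

The second bound uses (C1), because $\partial_\theta F_j=p-\log v_j$ for $\theta>0$.

Let $\Psi(\delta z)=\partial_zF(z,\theta)^{-1}F(z+\delta z,\theta')$. Cauchy's estimates give $\|\Psi'-\mathrm{Id}\|\lesssim p\Lambda\rho$ on the ball of radius $\rho$. Also $\|\Psi(0)\|_z\lesssim p\Lambda\rho^2$. For small $c$, these quantities are at most $1/16$ and $\rho/2$. Thus $\mathrm{Id}-\Psi$ is a contraction of the real ball, and its fixed point defines $z'$.

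The error after a Newton step is at most $\frac{16}{15}\cdot\frac18\cdot2\rho<\rho/3$ in $\|\cdot\|_z$. Finally, $\|\cdot\|_{z'}\le\frac32\|\cdot\|_z$ for small $c$. ∎

## III. UNIFORM BOUNDS ON INTERIOR TRAJECTORIES

This section establishes (C1). Define

$$\sigma_j=s_j/\sqrt\epsilon,\qquad V_j=v_jW_j=\tau_j/\sigma_j^2,\qquad \Xi=\sum_j\int_0^1\tau_j.$$

*Proposition 1:* Under Assumptions 1 and 2, every central point satisfies

$$\|u\|_\infty\lesssim1,\qquad s_0\gtrsim\epsilon,\qquad\epsilon\int\tau_j/s_j\lesssim1,\qquad\Xi\lesssim\epsilon^{-1/2},\tag{13}$$

$$\epsilon^3\lesssim v_j\lesssim1,\tag{14}$$

$$\|\phi\|_{V_j}\lesssim\|\phi\|_{W_j}\lesssim\|\phi\|_{V_j},\qquad|\phi(t)|\lesssim\sigma_j(t)\,\|\phi\|_{V_j}.\tag{15}$$

In particular (C1) holds. If $\theta\ge0$, then also

$$J(u)-J^*+\|u-u^*\|_2^2\lesssim\sqrt\epsilon.\tag{16}$$

*Proof:* For every $\theta\ge-1$, the ratio $\tau_j/v_j^p$ is bounded above and below by positive constants. Fix a constant $v_0>0$ such that $v_j\le v_0$ implies $\tau_j\le1/4$. For each fixed $c'$, the quantity $(c'\epsilon)^p$ is bounded in $\theta$. Therefore

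$$\tau_j\lesssim1\quad\text{wherever } s_j\gtrsim1.\tag{17}$$

Pair $F_0=0$ with $u^\circ-u$. The coercivity of $J$ and the inequality $\gamma'(u)\cdot(u^\circ-u)\le m$ give

$$c\|u\|_2^2+\beta\epsilon\sum_j\int\tau_j/s_j\le O(1)+\epsilon\,\Xi.$$

Splitting at $s_j=\beta/2$ and using (17) gives $\Xi\le\frac\beta2\sum_j\int\tau_j/s_j+O(1)$. Hence $\|u\|_2$ and $\epsilon\int\tau_j/s_j$ are bounded.

By (11), $Ru+\epsilon\gamma'(u)$ is then bounded. Its two terms have the same sign in each component, so $\|u\|_\infty\lesssim1$ and $s_0\gtrsim\epsilon$. In particular, the $s_j$ are uniformly bounded and Lipschitz. Where $v_j>v_0$ we have $s_j\lesssim\sqrt\epsilon$, which gives the bound on $\Xi$.

Now drop the index $j$, and let $E=\{g\le c\epsilon\}$. On $E\cap\{v>v_0\}$ we have $s\le\epsilon\sqrt{c/v_0}$. By (13), $\int_E\tau\le1/2$ for small $c$. The constant function satisfies $1\le g\|1\|_W^2$, so

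$$\|1\|_W^2=1+\int W\le1+\tfrac12\|1\|_W^2+\Xi/(c\epsilon).$$

Thus $g\gtrsim\epsilon^2$ and $v\gtrsim\epsilon^3$.

Suppose that $\bar v=\max v\ge1$. At a maximum point, $s\gtrsim\epsilon^{3/2}\bar v^{-1/2}$. The regularity of $s$ and $\sqrt g$ gives $v\ge\bar v/16$ on an interval of length $\gtrsim\epsilon^2\bar v^{-1/2}$. The bound on $\Xi$ then yields

$$\bar v^{\,p-1/2}\lesssim16^p\epsilon^{-5/2}\le(16e^{5/2})^p .$$

This proves (14).

Since $\phi^2\le g\|\phi\|_W^2$, we have $\int_{v\le v_0}W\phi^2\le\frac14\|\phi\|_W^2$. Together with (14) and $g=v\sigma^2$, this proves (15).

Finally, for $\theta\ge0$, pairing $F_0=0$ with $u^*-u$ gives $\langle\nabla J(u),u-u^*\rangle\le\epsilon(m+\Xi)$. Strong convexity gives (16). ∎

## IV. SENSITIVITY OF THE PENALIZED PROBLEM

This section establishes (C2) at a fixed central point, under Assumptions 1 and 2 unless stated otherwise. An energy estimate alone loses a power of $\epsilon$, because $\Xi$ is large. We must show that perturbations at different times do not accumulate.

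The symbol $\mathcal P$ denotes any bound of the form $O(p^\alpha)$, where $\alpha$ depends only on $N$.

### A. The time scale of a constraint

For a closed interval $I$, define

$$\mu_j(I)=|I|\,\min\Big\{\int_IV_j\pi^2:\ \pi\text{ a monic polynomial of degree }r-1\Big\}.$$

This quantity increases with $I$ and is continuous in its endpoints. Call $I$ *$j$-full* if $\mu_j(I)\ge1$. Since $V_j$ is bounded, the lengths of $j$-full intervals have a positive lower bound, which depends on the central point.

*Lemma 1:*

(a) If $\mu_j(I)\ge1$, then for $\phi\in H^r(I)$ and $i<r$,

$$|I|^{2i+1-2r}\,\|\phi^{(i)}\|_{L^\infty(I)}^2\lesssim\int_I\big((\phi^{(r)})^2+V_j\phi^2\big).\tag{18}$$

(b) If $\mu_j(I)\le1$, then $\int_I\tau_j\lesssim1$. Moreover, $I$ splits into $r$ intervals $I'$ on each of which $\sigma_j(t)\gtrsim\operatorname{dist}(t,\partial I')^{r-1/2}$.

*Proof:* See Appendix A. ∎

Let $\zeta_j(t)$ be the largest number of non-overlapping $j$-full intervals in $[0,t]$. For $t<t'$, the corresponding number for $[t,t']$ is $\zeta_j(t')-\zeta_j(t)$ or one less. By Lemma 1(b), each level set of $\zeta_j$ has $\tau_j$-measure $O(1)$. Hence

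$$\int e^{-\lambda|\zeta_j(t)-\zeta_j(t')|}\,\tau_j(t')\,dt'\lesssim1/\lambda\qquad(0<\lambda\le1).\tag{19}$$

Given non-overlapping $j$-full intervals $I_l$, a *staircase of rate* $\lambda\le1$ is a smooth function $\psi$ that is locally constant outside them and changes by $\pm\lambda$ across each. The change follows a rescaled copy of a fixed monotone profile, flat at both ends. Leibniz's rule and (18) give

$$\big\|e^{\mp\psi}(e^{\pm\psi}\phi)^{(r)}-\phi^{(r)}\big\|_{L^2(I_l)}^2\lesssim\lambda^2\int_{I_l}\big((\phi^{(r)})^2+V_j\phi^2\big).\tag{20}$$

### B. Decay of the operators attached to one constraint

We drop the index $j$. By (6), $\delta\log g=-K\delta\omega$, where

$$Kf(t)=\int k(t,t')f(t')\tau(t')\,dt',\qquad k(t,t')=\frac{G_W(t,t')^2}{g(t)g(t')}.$$

The kernel $k$ is positive semidefinite by the Schur product theorem. Also

$$\int k(t,\cdot)\tau=\frac1{g(t)}\int WG_W(t,\cdot)^2\le1.$$

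Thus $0\le K\le\mathrm{Id}$ on $L^2(\tau)$. Define

$$T=(\mathrm{Id}+(p-1)K)^{-1},\qquad M=\mathrm{Id}+2p(\mathrm{Id}-K)T,$$

so that $\mathrm{Id}\le M\le(2p+1)\mathrm{Id}$.

*Lemma 2:*

(a) $K$, $T$ and $M$ have norms $O(p^5)$ on $L^\infty$.

(b) For any interval $I$, the operators $1_IM1_{I^c}$ and $1_{I^c}M1_I$ have norms $O(p^5)$ from $L^\infty$ to $L^2(\tau)$.

(c) Suppose that $\lambda\le c/p$ and $|\psi(t)-\psi(t')|\le\lambda(2+|\zeta(t)-\zeta(t')|)$ for all $t,t'$. Then $e^\psi Me^{-\psi}-M$ has norm $O(p^5\lambda)$ on $L^2(\tau)$.

*Proof:* Fix $t,t'$ and a largest family of non-overlapping full intervals between them. Take a staircase $\psi$ of rate $\lambda_0$ that vanishes at $t'$ and increases towards $t$. Let $\phi=e^\psi G_W(\cdot,t')$. For a small constant $\lambda_0$, (15) and (20) give

$$\tfrac12\|\phi\|_W^2\le\langle e^{-\psi}\phi,e^\psi\phi\rangle_W=g(t').$$

Since $\phi(t)^2\le g(t)\|\phi\|_W^2$, it follows that

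$$k(t,t')\lesssim e^{-2\lambda_0|\zeta(t)-\zeta(t')|}.$$

The Schur test and (19) now give $\|e^{\lambda\zeta}Ke^{-\lambda\zeta}-K\|\lesssim|\lambda|$ on $L^2(\tau)$ for $|\lambda|\le\lambda_0$. Hence $\|e^{\lambda\zeta}Te^{-\lambda\zeta}\|\le2$ for $|\lambda|=c/p$. The kernel of $KTK$ is $\langle k(t,\cdot),Tk(t',\cdot)\rangle_\tau$, which is therefore $O(e^{-c|\zeta(t)-\zeta(t')|/p})$. We have

$$T=\mathrm{Id}-(p-1)K+(p-1)^2KTK,\qquad M=(2p+1)\mathrm{Id}+\tfrac{2p^2}{p-1}(T-\mathrm{Id}).$$

Thus $T-\mathrm{Id}$ and $M-(2p+1)\mathrm{Id}$ have kernels $O(p^3e^{-c|\zeta(t)-\zeta(t')|/p})$.

Statements (a) and (c) follow from (19) and the Schur test. For (b), the image of a function bounded by $1$ is $O(p^4e^{-c\Delta(t)/2p})$, where $\Delta(t)$ is the distance from $\zeta(t)$ to $\zeta(\partial I)$. Apply (19) once more. ∎

### C. Several constraints with different time scales

Let $\kappa=(bR^{-1}b^T)^{-1}$, which is Lipschitz and positive definite. For $\phi$ with values in $\mathbb R^q$, set $\xi_j[\phi]=a_j\cdot\phi/\sigma_j$. Given an interval $I$ and a set $\mathcal S$ of constraints, define

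$$\mathfrak a_I(h,\phi)=\int_I\kappa h^{(r)}\cdot\phi^{(r)}+\sum_{j\in\mathcal S}\big\langle1_I\xi_j[\phi],M_j1_I\xi_j[h]\big\rangle_{\tau_j},$$

$$\|\phi\|_I^2=\int_I|\phi^{(r)}|^2+\sum_{j\in\mathcal S}\int_I\tau_j\,\xi_j[\phi]^2.$$

Call $h\in H^r(I)$ *clamped* if its derivatives of order less than $r$ vanish at both ends of $I$.

*Proposition 2:* For any $I$, any $\mathcal S$ and any functions $|f_j|\le1$, there is a clamped $h$ such that:

(i) $|h^{(r-1)}(t)-h^{(r-1)}(t')|\le\mathcal P\,|t-t'|^{1/2}$ on $I$;

(ii) $|\xi_j[h]|\le\mathcal P$ on $I$, for $j\in\mathcal S$;

(iii) for every $\phi\in H^r(I)$, clamped or not, the residual

$$\mathcal R_h(\phi)\triangleq\sum_{j\in\mathcal S}\int_I\tau_jf_j\,\xi_j[\phi]-\mathfrak a_I(h,\phi)$$

satisfies $|\mathcal R_h(\phi)|\le\mathcal P\,\|\phi\|_I$.

*Proof:* See Appendix B. ∎

The idea is to cut $I$ into the shortest intervals that are full for every constraint. Influence decays exponentially from one such interval to the next. Within each of them, some constraint has bounded total weight and can be removed by induction.

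### D. The inverse of the Newton operator

*Theorem 2:* Under Assumptions 1 and 2, (C2) holds at every central point, with $\Lambda$ bounded on bounded ranges of $\theta$. If Assumption 3 also holds, one can take $\Lambda=\mathcal P$.

*Proof:* Take a right-hand side (12) with all functions bounded by $1$, and write $\eta_j[\nu]=S_j\nu/s_j$. Linearizing $F_j$ gives

$$\delta\omega_j=T_j\big(\hat f_j+2p\,\eta_j[\delta u]\big).\tag{21}$$

Substituting in the linearization of $F_0$ gives, for all $\nu\in L^2$,

$$\begin{aligned}&\langle(H+\epsilon\gamma''(u))\delta u,\nu\rangle+\epsilon\sum_j\langle\eta_j[\nu],M_j\eta_j[\delta u]\rangle_{\tau_j}\\&\qquad=\epsilon\langle f_0/s_0,\nu\rangle+\epsilon\sum_j\langle\tilde f_j,\eta_j[\nu]\rangle_{\tau_j}.\end{aligned}\tag{22}$$

Here $\tilde f_j=f_j-(\mathrm{Id}-K_j)T_j\hat f_j$, so $|\tilde f_j|\le\mathcal P$.

The left side is a coercive symmetric form on $L^2$, so (22) has a unique solution. Let $\|\cdot\|_E$ be the norm of this form. By (4) and (15),

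$$\|\eta_j[\nu]\|_\infty\lesssim\epsilon^{-1/2}\|\nu\|_E.\tag{23}$$

Componentwise, we also have

$$R+\epsilon\gamma''(u)\gtrsim1+\epsilon/s_0^2.\tag{24}$$

The Cauchy–Schwarz inequality and (13) then give $\|\delta u\|_2\lesssim\|\delta u\|_E\le\mathcal P\epsilon^{1/4}$.

The pointwise form of (22) is

$$\begin{aligned}\varpi&\triangleq(R+\epsilon\gamma''(u))\delta u-\epsilon f_0/s_0\\&=-X^*QX\delta u+\epsilon\sum_jS_j^*\Big(\frac{\tau_j}{s_j}\big(\tilde f_j-M_j\eta_j[\delta u]\big)\Big).\end{aligned}\tag{25}$$

On a bounded range of $\theta$, (23) bounds $\eta_j[\delta u]$, (21) bounds $\delta\omega_j$, and (13) and (25) bound $\delta u/s_0$. This proves the first statement.

For the second, it remains to show that $|\eta_j[\delta u]|\le\mathcal P$ and $|\delta u/s_0|\le\mathcal P$ when $\epsilon$ is below a small constant. This is done in Appendix C. ∎

## V. MAIN RESULT AND ALGORITHM

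### A. Interiority and convergence

*Theorem 3:* Under Assumptions 1 and 2, the POCP (9) has a unique solution for each $\epsilon\in(0,1]$. It is strictly interior, is the control of a central point, and satisfies (16).

*Proof:* Start from $z^\circ$. By Proposition 1 and Theorem 2, the steps allowed in Theorem 1 are bounded below on bounded ranges of $\theta$. Hence a central point exists for every $\theta$.

Fix one with $\theta\ge0$, and drop the index $j$. By (6), the bracket in (8) is concave in $W$, and its stationarity condition is $\tau=v^p$. The supremum is therefore attained at $W$.

The map $\omega\mapsto D(e^\omega)$ is convex, since its Hessian is $\mathrm{Id}-K$ on $L^2(\tau)$. For a positive continuous slack $s'$, inserting the weight $Ws^2/s'^2$ in (8) gives

$$\Gamma_\epsilon(s')\ge\Gamma_\epsilon(s)+\int\tau\log\frac s{s'}\ge\Gamma_\epsilon(s)-\int\frac\tau s\,(s'-s).$$

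The outer inequality extends to $s'\ge0$ because $\Gamma_\epsilon$ is nonincreasing. With $F_0=0$, the convexity of $\gamma$ and the strong convexity of $J$, it shows that $u$ is the unique minimizer. ∎

### B. Algorithm

The parameters are an exponent $\alpha$ and a step constant $c_*$.

- Step 1: Set $k=0$, $\theta_0=-1$ and $z^0=(u^\circ,0)$.
- Step 2: Set $\theta_{k+1}=\theta_k+c_*\,p(\theta_k)^{-\alpha}$.
- Step 3: Integrate the state equation, the equations (7) for each constraint, and the adjoint equation, to evaluate $F(z^k,\theta_{k+1})$.
- Step 4: Set $z^{k+1}=z^k-\partial_zF(z^k,\theta_{k+1})^{-1}F(z^k,\theta_{k+1})$. Increase $k$ and return to Step 2.

In Step 4, $\delta u$ and $\delta\omega_j$ are eliminated pointwise. What remains is one linear two-point boundary value problem for the variations of the state, the adjoint state and the matrices $\Pi_j,\Sigma_j$. Its dimension is at most $2n+N\bar r(\bar r+1)$, where $\bar r=\max_ir_i$.

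### C. Number of Newton steps

*Theorem 4 (main result):* Under Assumptions 1, 2 and 3, there is an exponent $\alpha$, depending only on $N$, such that the following holds for every sufficiently small $c_*>0$. The algorithm is well defined, every iterate $u^k$ is strictly interior, and

$$J(u^k)-J^*+\|u^k-u^*\|_2^2\ \lesssim\ \exp\big(-c\,(c_*k)^{1/(\alpha+1)}\big).$$

In particular, accuracy $e$ is reached in $O(\log^{\alpha+1}(1/e))$ Newton steps.

*Proof:* By Proposition 1 and Theorem 2, Theorem 1 applies at every central point with $\rho(\theta)=c\,p(\theta)^{-\alpha/2}$, for a suitable $\alpha$. For small $c_*$,

$$\theta_{k+1}-\theta_k\le\rho(\theta_k)^2,\qquad\rho(\theta_{k+1})\ge\rho(\theta_k)/2.$$

By induction, $z^k$ is within $\rho(\theta_k)$ of a central point $(u,\omega)$ for $\theta_k$, in the norm of that point. It is therefore strictly interior.

When $\theta_k\ge0$, (11) and the definition of this norm give

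$$|\langle\nabla J(u),u^k-u\rangle|\lesssim\epsilon(1+\Xi),\qquad\|u^k-u\|_2^2\le\sqrt\epsilon .$$

By (13) and (16), the error of $u^k$ is $O(e^{-\theta_k/2})$.

There are $O(1/c_*)$ steps with $\theta_k<0$, and the error is bounded during them. After these, $p(\theta_k)^{\alpha+1}$ increases by at least $c_*$ at each step. ∎

## VI. EXAMPLE

The following family shows that the assumptions put no restriction on the structure of the arcs. Take

$$y^{(r)}=u\in\mathbb R^q,\quad r\ge2,\quad x_0=0,\quad |u_i|\le1,\quad J=\tfrac12\int_0^1|u|^2.$$

Choose any vectors $a_1,\dots,a_N$ with positive first component, and any nonempty compact sets $E_j\subset(0,1]$. Choose nonnegative measures $\lambda_j$ on $E_j$, small enough that $u^*=-\sum_jS_j^*\lambda_j$ satisfies $|u_i^*|\le1/2$. Set

$$d_j(t)=S_ju^*(t)+\operatorname{dist}(t,E_j).$$

The optimality conditions hold, so $u^*$ is the solution and $E_j$ is exactly the contact set of constraint $j$. Assumption 2 holds with $u^\circ=u^*-(1/4,0,\dots,0)$, and Assumption 3 holds with $\delta=1/2$.

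For instance, all the $E_j$ may be the same Cantor set, with $N>q$ and with singular multipliers that vanish on part of it. Linear independence and strict complementarity then fail, and the contact set is uncountable with empty interior. Theorem 4 still applies.

## VII. CONCLUSIONS AND FUTURE WORKS

Under Assumptions 1–3, a penalty built from a Riccati equation reduces a state-constrained problem to polylogarithmically many linear boundary value problems of fixed dimension. Every iterate is feasible, and no information on the arcs is used.

The theorem counts exact linear solves, and does not bound the cost of discretizing them. The exponent $\alpha$ given by the proof is large and grows linearly with $N$. The admissible $c_*$ has not been computed, and no numerical experiment is reported.

The result also does not cover the whole class considered in [4]. It excludes nonquadratic costs, systems without a relative degree, input bounds combined with first-order constraints, and saturation at a contact time. The last case seems the hardest, because saturation removes the local controllability on which our decay estimates rely.

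## APPENDIX

### A. Proof of Lemma 1

Drop the index $j$. Let $\pi_0,\dots,\pi_{r-1}$ be the monic orthogonal polynomials for the positive weight $V$ on $I$. Their roots are simple and interior to $I$, and $\pi=\pi_{r-1}$ attains the minimum in $\mu(I)$.

Let $\mathcal Z$ be the space of $H^r$ functions $\phi$ that vanish at the roots of $\pi$, and for which $\phi^{(r-1)}$ vanishes at the left end of $I$. For $\phi\in\mathcal Z$ and $i<r$, Rolle's theorem and the interpolation remainder formula give, on $I$,

$$|\phi^{(i)}|\le|I|^{r-i-1/2}\|\phi^{(r)}\|_{L^2(I)},\qquad|\phi|\le|\pi|\,|I|^{1/2}\|\phi^{(r)}\|_{L^2(I)}.\tag{26}$$

In particular, $\int_IV\phi^2\le\mu(I)\|\phi^{(r)}\|_{L^2(I)}^2$.

*1) Proof of (a):* Dividing $V$ by $\mu(I)$, we may assume that $\mu(I)=1$. Multiplying $\pi_i$ by $(t-\min I)^{r-1-i}$ shows that $\int_IV\pi_i^2\ge|I|^{2i+1-2r}$. Also $|\pi_i|\le|I|^i$. Expanding a polynomial $P$ of degree less than $r$ in the $\pi_i$ gives

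$$\|P\|_{L^\infty(I)}^2\le r\,|I|^{2r-1}\int_IVP^2.$$

Any $\phi$ can be written $P+\phi_0$ with $\phi_0\in\mathcal Z$. Then

$$\int_IVP^2\le2\int_IV\phi^2+2\|\phi^{(r)}\|_{L^2(I)}^2 .$$

Markov's inequality for $P$ and (26) for $\phi_0$ give (18).

*2) Proof of (b):* The space $\mathcal Z$ has codimension $r$ in $(H^r(0,1),\|\cdot\|_W)$. Let $\phi_1,\dots,\phi_r$ be an orthonormal basis of its orthogonal complement. By (26), $g\le\sum_i\phi_i^2+|I|\pi^2$ on $I$. Since $V\lesssim W$,

$$\int_Iv\tau=\int_IVg\lesssim r+\mu(I).$$

As $\tau\le1/4+v\tau/v_0$, the first claim follows.

Split $I$ at the roots of $\pi$. For $t$ in a piece $I'$, let $\Delta=\operatorname{dist}(t,\partial I')$. Take a bump $\phi$ supported inside $I'$, with $\phi(t)=\Delta^{r-1/2}$ and $\|\phi^{(r)}\|_2\lesssim1$. It belongs to $\mathcal Z$, so $\|\phi\|_V\lesssim1$. Then (15) gives $\sigma(t)\gtrsim\Delta^{r-1/2}$. ∎

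### B. Proof of Proposition 2

We use induction on the size of $\mathcal S$, for all output dimensions and all Lipschitz positive definite $\kappa$. If $\mathcal S$ is empty, take $h=0$.

*1) Reduction to spanning normals:* Let $U$ be the span of the $a_j$, $j\in\mathcal S$, and let $P$ be the orthogonal projection onto $U$. It respects the grouping of the outputs by order. Suppose that $h_U$ satisfies the proposition in $U$, for the matrix $\kappa_U=(P\kappa^{-1}P^T)^{-1}$. Define $h$ by

$$h^{(r)}=\kappa^{-1}P^T\kappa_U\,h_U^{(r)},$$

with zero data at the left end of $I$. Then

$$Ph=h_U,\qquad\kappa h^{(r)}\cdot\phi^{(r)}=\kappa_Uh_U^{(r)}\cdot(P\phi)^{(r)}.$$

Thus (ii) and (iii) hold. An integration by parts gives (i).

The data of $h$ at the right end lie in $U^\perp$. Subtract the Hermite polynomial that has these data at the right end and zero data at the left end. It takes values in $U^\perp$. By (i) and scaling, its $r$th derivative has $L^2$ norm at most $\mathcal P$. The difference is clamped and still satisfies (i)–(iii).

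We may therefore assume that the $a_j$ span the output space.

*2) Partition into cells:* Starting from the left end of $I$, repeatedly take the shortest interval that is $j$-full for every $j\in\mathcal S$. Call these the *complete* cells. Any remainder forms one last, incomplete cell.

There are finitely many cells $I_l$. By continuity, each has an index $j(l)\in\mathcal S$ with $\mu_{j(l)}(I_l)\le1$. Since the normals span, (18) and (20) hold on complete cells for every component of $\phi$, with $\|\phi\|_{I_l}^2$ in place of the integral.

*3) An approximate solution:* Split $I_l$ by Lemma 1(b), applied to constraint $j(l)$. On each piece, apply the induction hypothesis to $\mathcal S\setminus\{j(l)\}$. The clamped pieces join into a clamped function $h^0$ on $I$.

This function satisfies (i), since $(h^0)^{(r-1)}$ vanishes at the junctions. On $I_l$, it satisfies (ii) for $j\ne j(l)$. For $j=j(l)$ and $t$ in a piece $I'$, property (i) and Lemma 1(b) give

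$$|a_j\cdot h^0(t)|\le\mathcal P\operatorname{dist}(t,\partial I')^{r-1/2}\le\mathcal P\,\sigma_j(t).$$

So (ii) holds for all $j\in\mathcal S$. We claim that

$$|\mathcal R_{h^0}(\phi)|\le\mathcal P\sum_l\|\phi\|_{I_l}.\tag{27}$$

Indeed, each of the at most $\bar r$ pieces $I'$ of $I_l$ contributes three terms.

- The residual for $\mathcal S\setminus\{j(l)\}$ on $I'$ is bounded by the induction hypothesis.
- For $j\ne j(l)$, the coupling through $M_j$ between $I'$ and $I\setminus I'$ is bounded by (ii) and Lemma 2(b).
- For $j=j(l)$, the term $\int_{I'}\tau_j\xi_j[\phi]\,(f_j-M_j1_I\xi_j[h^0])$ is bounded by (ii), Lemma 2(a) and $\int_{I_l}\tau_j\lesssim1$.

*4) Correction:* Let $h^1$ be the clamped solution of $\mathfrak a_I(h^1,\phi)=\mathcal R_{h^0}(\phi)$ for all clamped $\phi$.

Fix $l$. On the complete cells, take a staircase $\psi$ of rate $\lambda=cp^{-5}$ that vanishes at the left end of $I_l$ and decreases on both sides. Complete cells are full for every $j$, so Lemma 2(c) applies to every $M_j$. Put $\phi=e^\psi h^1$. By (20), Lemma 2(c) and (27),

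$$\|\phi\|_I^2\lesssim\mathfrak a_I(e^{-\psi}\phi,e^\psi\phi)=\mathcal R_{h^0}(e^\psi\phi)\le\mathcal P\sum_ie^{-\lambda|i-l|}\|\phi\|_{I_i}\le\mathcal P\,\|\phi\|_I.$$

Hence $\|\phi\|_I\le\mathcal P$. Apply (20) on $I_l$ if it is complete, and apply (15) to $a_j\cdot\phi$ extended by zero. This gives, for every $l$,

$$\|h^1\|_{I_l}\le\mathcal P,\qquad|\xi_j[h^1]|\le\mathcal P\ \text{ on }I_l.\tag{28}$$

*5) Conclusion:* Let $h=h^0+h^1$. Property (ii) follows from (28).

For (i), suppose first that $[t,t']$ contains no complete cell. It is then covered by two cells, and the Cauchy–Schwarz inequality with (28) suffices. Otherwise, (18) and (28) bound $(h^1)^{(r-1)}$ by $\mathcal P|t-t'|^{1/2}$ on the first and last complete cells in $[t,t']$. The Cauchy–Schwarz inequality extends this bound to $t$ and $t'$.

For (iii), (28) and Lemma 2(b) show that $\mathcal R_h$ also satisfies (27). This is enough if there are fewer than two complete cells. Otherwise, take a cutoff $\chi$ that rises from $0$ to $1$ on the first complete cell and returns to $0$ on the last one. Then $\chi\phi$ is clamped, so $\mathcal R_h(\chi\phi)=0$. The function $(1-\chi)\phi$ is supported in at most three cells, and its norm is $O(\|\phi\|_I)$ by (18). This proves (iii).

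Each induction step multiplies the bounds by a fixed power of $p$, so the final exponent is $O(N)$. ∎

### C. End of the proof of Theorem 2

*1) Separation of the constraints:* If $\mathcal B$ is empty, set $Z=Z'=[0,1]$. Otherwise, divide $[0,1]$ into $O(1)$ equal closed intervals on each of which $\min_js_j^*$ varies by less than $\delta/4$. Let $Z$ be the union of those on which it takes a value at most $\delta/4$. Let $Z'$ be the union of these intervals and their neighbours. We claim that, for small $\epsilon$,

$$s_j\gtrsim1\ \text{ and }\ \tau_j\lesssim1\ \text{ outside }Z,\qquad s_0\gtrsim1\ \text{ on }Z'.\tag{29}$$

The first part follows from (16) and (17).

For the second, only the case $\mathcal B\neq\emptyset$ needs proof. There $CB=0$, so $S_j^*$ maps $L^1$ boundedly into the Lipschitz functions. By (11) and (13), $Ru+\epsilon\gamma'(u)$ is uniformly Lipschitz, and hence so is $u$. Suppose that $|u_i|>1-\delta/2$ at a point of $Z'$, for some $i\in\mathcal B$. Assumption 3 then gives $|u_i-u_i^*|\ge\delta/4$ on an interval of fixed length. This contradicts (16) for small $\epsilon$.

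*2) Steering:* Let $b^\dagger=R^{-1}b^T\kappa$. By (4), the feedback $\nu=b^\dagger(\phi^{(r)}-\bar Cx)$ produces any output $\phi$ with matching initial derivatives.

Given a bounded control $\nu$ supported outside $Z'$, we define a control $L\nu$ supported in $Z'$. Treat the components of $Z'$ from left to right. On each, use the feedback to impose the following output: the Taylor polynomial of degree $r-1$ determined by the incoming state, times a cutoff that falls from $1$ to $0$ on the first grid interval. That interval is not one of those forming $Z$, unless the component starts at $0$, where the state is zero.

Thus $S(\nu+L\nu)=0$ on $Z$. By Gronwall's lemma, the state, the control $L\nu$, and the Lipschitz constant of $L\nu$ on each component are all $O(\|\nu\|_1)$.

*3) Bound on the outputs:* Apply Proposition 2 on each component of $Z'$, with all the constraints and the data $\tilde f_j$, after scaling. Let $h$ be the sum of the resulting functions, extended by zero. Define

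$$\bar u=b^\dagger\big(\sqrt\epsilon\,h^{(r)}-\bar CX\bar u\big),\qquad\text{so that}\qquad S\bar u=\sqrt\epsilon\,h.$$

Property (i), an integration by parts and Gronwall's lemma give

$$\|X\bar u\|_\infty+\sup_t\Big|\int_0^t\bar u\Big|\le\mathcal P\sqrt\epsilon.\tag{30}$$

In particular, $|\bar u|\le\mathcal P\sqrt\epsilon$ outside $Z'$. Taking $\phi=h$ in (iii) and using (13) gives $\|\bar u\|_2\le\mathcal P$.

For a test control $\nu$ with output $\phi=S\nu$, (4) gives

$$\bar u^TR\nu=\sqrt\epsilon\,\kappa h^{(r)}\cdot\phi^{(r)}-\sqrt\epsilon\,h^{(r)}\cdot\kappa\bar CX\nu-\bar CX\bar u\cdot\kappa b\nu.$$

The function $\kappa\bar CX\nu$ has $H^1$ norm $O(\|\nu\|_2)$, so the middle term can be integrated by parts. With (30), this gives

$$\Big|\langle H\bar u,\nu\rangle-\sqrt\epsilon\int\kappa h^{(r)}\cdot\phi^{(r)}\Big|\le\mathcal P\sqrt\epsilon\,\|\nu\|_2.$$

Now use (iii) on each component of $Z'$, Lemma 2(b) for the coupling of each component with its complement, (29) for the data outside $Z'$, and (24) for the term in $f_0$. They show that $\bar u$ satisfies (22), with the $\gamma''$ term omitted, up to an error at most $\mathcal P\sqrt\epsilon\,\|\nu\|_E$.

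Let $\nu_0$ be the part of $\bar u$ outside $Z'$, and set $\tilde u=\bar u-\nu_0-L\nu_0$. The correction is bounded by $\mathcal P\sqrt\epsilon$ and its output vanishes on $Z$. By (29), it preserves the error bound. Moreover, $\tilde u$ is supported in $Z'$, where $\gamma''(u)\lesssim1$, so its $\gamma''$ term is at most $\mathcal P\epsilon\|\nu\|_2$. Therefore

$$\|\delta u-\tilde u\|_E\le\mathcal P\sqrt\epsilon.$$

By (23), (ii) and (29), $|\eta_j[\delta u]|\le\mathcal P$. It also follows that $\delta u$ satisfies (30).

*4) Bound on the inputs:* By (13) and (25), $|\varpi|\le\mathcal P$. With (24) and (29), this gives $|\delta u/s_0|\le\mathcal P$ on $Z'$.

Let $\nu$ be bounded and supported outside $Z'$. The output of $\nu+L\nu$ vanishes on $Z$. Hence (25), (29) and (30) for $\delta u$ give

$$|\langle\varpi,\nu+L\nu\rangle|\le\mathcal P\sqrt\epsilon\,\|\nu\|_1.$$

On $Z'$ we have $|\varpi-R\delta u|\le\mathcal P\epsilon$. Integrating by parts on each component and using (30) for $\delta u$ gives $|\langle\varpi,L\nu\rangle|\le\mathcal P\sqrt\epsilon\,\|\nu\|_1$.

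Since $\nu$ is arbitrary, $|\varpi|\le\mathcal P\sqrt\epsilon$ outside $Z'$. There, (24) gives, componentwise,

$$\frac{|\delta u|}{s_0}\lesssim\frac{|\varpi|+\epsilon/s_0}{s_0+\epsilon/s_0}\le\frac{|\varpi|}{\sqrt\epsilon}+1\le\mathcal P.$$

Together with (21), this proves $\|\delta z\|_z\le\mathcal P$. ∎
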